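# A Direct Proof of the Subdifferential Variational Principle for Set-Valued Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the subdifferential variational principle of Bao and Mordukhovich for epiclosed set-valued mappings between Asplund spaces. The proof minimizes one convex function over the epigraph, using the classical Ekeland principle and the fuzzy sum rule once each. It needs no set-valued Ekeland principle. All conclusions of the original theorem are obtained with the same constants, without boundedness from below, and with the domination property assumed only at the initial point. We also show that the accompanying set-valued Ekeland principle, as stated in their 2007 research report, fails for mappings into $c_0$. We prove it under the additional assumption that the sections of the epigraph are closed, which covers epiclosed mappings, compact minimum sets, and the original statement for finite-dimensional range spaces.

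**Keywords:** set-valued optimization, variational principles, Fréchet subdifferential, fuzzy sum rule, approximate minimizers.

## 1 Introduction

This paper deals with approximate solutions of the *set-valued optimization* problem

$$\text{minimize } F(x) \text{ subject to } x\in X, \tag{1.1}$$

where $F\colon X\rightrightarrows Z$ takes values in a space ordered by a convex cone. For a scalar lower semicontinuous cost on an Asplund space, the *subdifferential variational principle* of Mordukhovich and Wang [16] applies to any point whose value exceeds the infimum by less than $\varepsilon$. It provides a point within distance $\lambda$ at which there is a Fréchet subgradient of norm at most $\varepsilon/\lambda$. Bao and Mordukhovich [1, Theorem 3.5] extended this principle to (1.1), allowing ordering cones with empty interior. This is the central result of [1], and our main purpose is to simplify its proof.

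The argument in [1] has two stages. The first establishes a *set-valued Ekeland principle* [1, Theorem 3.2] by an iteration involving two nested families of sets. The second builds an auxiliary set-valued mapping, shows that its graph and the epigraph of $F$ form an extremal system, and combines the extremal principle with a coderivative estimate for Lipschitzian multifunctions. The later treatments in [2] and [15, Chapter 9] keep this scheme. The first stage has since been generalized in several directions; see [11, 13, 17].

We use neither stage. An approximate minimizer $(x_0,z_0)$ supplies a point $w\in Z$ such that the epigraph of $F$ misses $X\times\{w\}$. We approximately minimize $\|z-w\|$ over the epigraph. Since $z\ne w$ there, the subgradients of this function have norm one, and the fuzzy sum rule turns one of them into the required normal vector. A convex penalty term gives the remaining assertion of the theorem, on approximate minimality of the new point.

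Minimizing the distance to an omitted value is an established device. It is the usual way to prove coderivative criteria for openness; see Ioffe [10] and Mordukhovich [14, Section 4.1]. Related arguments give the Fermat rules of Zheng and Ng [19] and the approximate projection theorem of Li, Ng and Zheng [12]. Closest to our approach is the derivation of optimality conditions from the failure of openness, by Durea and Strugariu [4] and, for approximate solutions, by Durea, Günther, Strugariu and Tammer [3]. Our contribution is to show that this device, with the penalty term, proves the whole of [1, Theorem 3.5] directly.

Section 2 collects the definitions and the two classical tools. Section 3 contains the proof of the subdifferential principle. Section 4, which is independent of that proof, treats the set-valued Ekeland principle: we prove a corrected version and give a counterexample to the statement in [1]. All references to [1] concern the research report of February 2007; we make no claim about the wording of its journal version.

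All linear spaces are real. We write $\mathbb B^*$ for the closed unit ball of $X^*$ and $\operatorname{dist}(z;A)$ for the distance from $z$ to a set $A$. Products of Banach spaces carry the sum norm, so their duals carry the maximum norm.

## 2 Subdifferentials of set-valued mappings and basic tools

Let $Z$ be a linear topological space, and let $\Theta\subset Z$ be a closed convex cone that is *pointed*, i.e., $\Theta\cap(-\Theta)=\{0\}$. We keep the sign convention of [1]:

$$z_1\le z_2\iff z_1-z_2\in\Theta.$$

Thus $\Theta$ consists of the nonpositive elements. For $A\subset Z$, let $\operatorname{Min}A$ be the set of minimal elements of $A$ in this order. The *graph*, *epigraph*, and *level sets* of $F\colon X\rightrightarrows Z$ are

$$\operatorname{gph}F:=\{(x,z)\mid z\in F(x)\},\qquad \operatorname{epi}F:=\{(x,z)\mid z\in F(x)-\Theta\},$$

$$\mathcal L(z):=\{x\in X\mid (x,z)\in\operatorname{epi}F\}.$$

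The mapping $F$ is *epiclosed* if $\operatorname{epi}F$ is closed, and *level-closed* if every $\mathcal L(z)$ is closed. It is *$\Theta$-bounded from below* if $F(X)\subset M-\Theta$ for some bounded set $M$. It has the *domination property at* $(x,z)\in\operatorname{gph}F$ if $z'\le z$ for some $z'\in\operatorname{Min}F(x)$.

For a subset $\Omega$ of a Banach space $Y$, the *Fréchet normal cone* at $\bar y\in\Omega$ is

$$\widehat N(\bar y;\Omega):=\Big\{y^*\in Y^*\ \Big|\ \limsup_{y\to\bar y,\ y\in\Omega}\frac{\langle y^*,y-\bar y\rangle}{\|y-\bar y\|}\le0\Big\}. \tag{2.1}$$

**Definition 2.1 (Fréchet subdifferential of a set-valued mapping [1]).** *Let $X$ and $Z$ be Banach spaces, and let $(\bar x,\bar z)\in\operatorname{epi}F$. The set $\widehat\partial F(\bar x,\bar z)$ consists of all $x^*\in X^*$ for which some $z^*\in Z^*$ satisfies*

$$(x^*,-z^*)\in\widehat N\big((\bar x,\bar z);\operatorname{epi}F\big),\qquad \|z^*\|=1,\qquad \langle z^*,\theta\rangle\le0\ \text{ for all }\theta\in\Theta.$$

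A Banach space is *Asplund* if each of its separable subspaces has a separable dual. The product of two Asplund spaces is Asplund. We use the following two classical results about scalar functions.

**The Ekeland Principle** ([5]; see also [14, Theorem 2.26]). *Let $(Y,\rho)$ be a complete metric space. Let $\varphi\colon Y\to(-\infty,\infty]$ be lower semicontinuous, bounded from below, and finite at $y_0$. Then there is $\bar y\in Y$ such that*

$$\varphi(\bar y)+\rho(\bar y,y_0)\le\varphi(y_0)\quad\text{and}\quad \varphi(\bar y)<\varphi(y)+\rho(y,\bar y)\ \text{ for all }y\ne\bar y.$$

**The Fuzzy Sum Rule** (Fabian [6]; see also [14, Theorem 2.33]). *Let $\Omega$ be a closed subset of an Asplund space $Y$. Suppose that a convex Lipschitz function $g\colon Y\to\mathbb R$ attains its minimum over $\Omega$ at $\bar y$. Then for every neighborhood $U$ of $\bar y$ and every $\delta>0$ there are*

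$$y_1\in U,\quad y_2\in U\cap\Omega,\quad y_1^*\in\partial g(y_1),\quad y_2^*\in\widehat N(y_2;\Omega)\quad\text{with}\quad\|y_1^*+y_2^*\|\le\delta.$$

Here $\partial g$ is the subdifferential of convex analysis. We have stated only the case we need, in which the two summands are $g$ and the indicator function of $\Omega$.

## 3 Subdifferential variational principle for set-valued mappings

We first recall the approximate solutions to which the principle applies.

**Definition 3.1 (approximate minimizers [1]).** *Let $\varepsilon>0$ and $\xi\in-\Theta\setminus\{0\}$. A pair $(x_0,z_0)\in\operatorname{gph}F$ is an* APPROXIMATE $\varepsilon\xi$-MINIMIZER *of $F$ if*

$$z+\varepsilon\xi\not\le z_0\quad\text{whenever } z\in F(x)\text{ and }x\ne x_0.$$

*It is a* STRICT APPROXIMATE $\varepsilon\xi$-MINIMIZER *if it is an approximate $\tilde\varepsilon\xi$-minimizer for some $\tilde\varepsilon\in(0,\varepsilon)$.*

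The next theorem contains [1, Theorem 3.5]. That result assumes in addition that $F$ is $\Theta$-bounded from below, that the domination property holds on all of $\operatorname{gph}F$, and that the sets $\operatorname{Min}F(x)$ are closed. The second estimate in (3.1) is an additional conclusion.

**Theorem 3.2 (subdifferential variational principle).** *Let $F\colon X\rightrightarrows Z$ be an epiclosed mapping between Asplund spaces, with $Z$ ordered by a closed, convex, pointed cone $\Theta$. Let $\varepsilon,\lambda,\eta>0$, and let $\xi\in-\Theta$ with $\|\xi\|=1$. Suppose that $(x_0,z_0)$ is a strict approximate $\varepsilon\xi$-minimizer at which $F$ has the domination property. Then there is $(\bar x,\bar z)\in\operatorname{gph}F$ such that*

$$\|\bar x-x_0\|<\lambda,\qquad\operatorname{dist}(\bar z;z_0+\Theta)<\eta, \tag{3.1}$$

$$\widehat\partial F(\bar x,\bar z)\cap\frac{\varepsilon}{\lambda}\mathbb B^*\ne\emptyset. \tag{3.2}$$

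*If $\xi\in-\operatorname{int}\Theta$, this pair can also be chosen to be an approximate $\varepsilon\xi$-minimizer of $F$.*

**Proof.** Let $E:=\operatorname{epi}F$, and take $\tilde\varepsilon\in(0,\varepsilon)$ from Definition 3.1. Replacing $z_0$ by a smaller element of $F(x_0)$ preserves approximate $\tilde\varepsilon\xi$-minimality and shrinks $z_0+\Theta$. We may therefore assume that $z_0\in\operatorname{Min}F(x_0)$. Then $w:=z_0-\tilde\varepsilon\xi$ satisfies

$$(x,w)\notin E\quad\text{for all }x\in X. \tag{3.3}$$

For $x\ne x_0$ this is Definition 3.1. For $x=x_0$ it follows from the minimality of $z_0$, since $w\le z_0$ and $w\ne z_0$.

*Step 1: minimization over the epigraph.* The convex Lipschitz function

$$f(z):=\|z-w\|+\frac{\varepsilon}{\eta}\operatorname{dist}(z;z_0+\Theta)$$

satisfies $f(w)=0$ and $f(z_0)=\tilde\varepsilon$. Choose $c\in(\tilde\varepsilon/\lambda,\varepsilon/\lambda)$, and then $\delta\in(0,1/2)$ so small that

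$$\frac{c+\delta}{1-2\delta}\le\frac{\varepsilon}{\lambda}. \tag{3.4}$$

The closed set $E$ is complete in the metric $c\|x-x'\|+\delta\|z-z'\|$. Apply the Ekeland principle on this space to $(x,z)\mapsto f(z)$, starting from $(x_0,z_0)$. We obtain $(u,v)\in E$ that satisfies $f(v)+c\|u-x_0\|\le\tilde\varepsilon$ and minimizes over $E$ the convex Lipschitz function

$$g(x,z):=f(z)+c\|x-u\|+\delta\|z-v\|.$$

By (3.3) and the inequalities $\tilde\varepsilon<c\lambda$ and $\tilde\varepsilon<\varepsilon$, the point $(u,v)$ lies in the open set

$$U:=\{(x,z)\mid \|x-x_0\|<\lambda,\ \ f(z)<\varepsilon,\ \ z\ne w\}.$$

*Step 2: a normal to the epigraph.* Let $(x,z)\in U$ and $(a^*,b^*)\in\partial g(x,z)$. Since $g$ is $c$-Lipschitz in $x$, we have $\|a^*\|\le c$. Also $\|b^*\|\ge1-\delta$, because $z\ne w$ and

$$\langle b^*,z-w\rangle\ge g(x,z)-g(x,w)\ge f(z)-\delta\|z-w\|\ge(1-\delta)\|z-w\|.$$

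Hence the fuzzy sum rule gives $(\bar x,y)\in E\cap U$ and $(x^*,-z^*)\in\widehat N((\bar x,y);E)$ with

$$\|x^*\|\le c+\delta,\qquad\|z^*\|\ge1-2\delta. \tag{3.5}$$

*Step 3: passage to the graph.* For $\theta\in\Theta$ and $t>0$ we have $(\bar x,y-t\theta)\in E$. Letting $t\downarrow0$ in (2.1) yields $\langle z^*,\theta\rangle\le0$.

Choose $\bar z\in F(\bar x)$ with $\bar z\le y$. Translation by $(0,y-\bar z)$ maps $E$ into itself and sends $(\bar x,\bar z)$ to $(\bar x,y)$. By (2.1), the pair $(x^*,-z^*)$ is therefore a Fréchet normal to $E$ at $(\bar x,\bar z)$ as well. Thus $x^*/\|z^*\|\in\widehat\partial F(\bar x,\bar z)$, and (3.2) follows from (3.4) and (3.5). Both estimates in (3.1) follow from $(\bar x,y)\in U$, since $\bar z\in y+\Theta$ gives

$$\operatorname{dist}(\bar z;z_0+\Theta)\le\operatorname{dist}(y;z_0+\Theta)\le\frac{\eta}{\varepsilon}f(y)<\eta.$$

Finally, let $\xi\in-\operatorname{int}\Theta$. Decreasing $\eta$ at the outset, we may assume that $e\le(\varepsilon-\tilde\varepsilon)\xi$ whenever $\|e\|<\eta$. Then the last display gives

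$$\bar z\le z_0+(\varepsilon-\tilde\varepsilon)\xi=w+\varepsilon\xi.$$

Any $z\in F(X)$ with $z+\varepsilon\xi\le\bar z$ would satisfy $z\le w$, contrary to (3.3). So $(\bar x,\bar z)$ is an approximate $\varepsilon\xi$-minimizer. △

**Remark 3.3 (on the tools and the assumptions).** The fuzzy sum rule is the analytic counterpart of the extremal principle invoked in [1]; see [14, Chapter 2]. A tool of this strength is unavoidable. Indeed, for $Z=\mathbb R$ Theorem 3.2 yields the scalar principle of [16], which is equivalent to the extremal principle. The fuzzy sum rule is the only place where the Asplund property enters our proof.

The remaining domination assumption cannot simply be deleted, because Definition 3.1 says nothing about $F(x_0)$. Take $X=Z=\mathbb R$, $\Theta=\mathbb R_-$, $F(0)=\mathbb R$, and $F(x)=\emptyset$ for $x\ne0$. Then $F$ is epiclosed and $(0,0)$ is a strict approximate $\varepsilon\xi$-minimizer, but $\widehat\partial F$ is empty everywhere.

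## 4 Ekeland variational principle for set-valued mappings

Although Section 3 does not need it, the set-valued Ekeland principle has other uses. In [1, Theorem 3.2] the conclusions below are asserted with closedness of $\operatorname{Min}F(x)$ in place of (4.1). Example 4.3 shows that this assertion is false in general, so a change of hypothesis is necessary.

**Theorem 4.1 (Ekeland principle for mappings with closed epigraphical sections).** *Let $(X,d)$ be a complete metric space, and let $Z$ be a linear topological space ordered by a closed, convex, pointed cone $\Theta$. Let $F\colon X\rightrightarrows Z$ be level-closed and $\Theta$-bounded from below, with the domination property at every point of its graph. Assume that*

$$F(x)-\Theta\ \text{ is closed for every }x\in X. \tag{4.1}$$

*Then for any $\varepsilon,\lambda>0$, $\xi\in-\Theta\setminus\{0\}$, and $(x_0,z_0)\in\operatorname{gph}F$ there is $(\bar x,\bar z)\in\operatorname{gph}F$ such that*

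$$\bar z+\frac{\varepsilon}{\lambda}d(\bar x,x_0)\xi\le z_0, \tag{4.2}$$

$$z+\frac{\varepsilon}{\lambda}d(x,\bar x)\xi\not\le\bar z\quad\text{for all }(x,z)\in\operatorname{gph}F\setminus\{(\bar x,\bar z)\}. \tag{4.3}$$

*If $(x_0,z_0)$ is an approximate $\varepsilon\xi$-minimizer, then also $d(\bar x,x_0)\le\lambda$.*

*Given the other assumptions, (4.1) holds in each of the following cases:*

(a) *$F$ is epiclosed;*

(b) *every set $\operatorname{Min}F(x)$ is compact;*

(c) *$\dim Z<\infty$ and every set $\operatorname{Min}F(x)$ is closed.*

**Proof.** Put $c:=\varepsilon/\lambda$ and, with $\inf\emptyset:=\infty$, define

$$\varphi(x):=\inf\{t\in\mathbb R\mid z_0+t\xi\in F(x)-\Theta\}.$$

The set under the infimum is closed by (4.1), and with each $t$ it contains all larger numbers. Hence

$$\varphi(x)\le t\iff x\in\mathcal L(z_0+t\xi),\qquad t\in\mathbb R. \tag{4.4}$$

In particular, $\varphi$ is lower semicontinuous and $\varphi(x_0)\le0$.

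Let $M$ be a bounded set with $F(X)\subset M-\Theta$. If $\varphi$ were not bounded from below, there would be $m_k\in M$ with $m_k\le z_0-k\xi$ for all $k\ge1$. Dividing by $k$ and passing to the limit would give $\xi\in\Theta$, contrary to pointedness.

Let $\bar x$ be given by the Ekeland principle for $\varphi$, the metric $cd$, and the initial point $x_0$. By (4.4) and the domination property, there is $\bar z\in\operatorname{Min}F(\bar x)$ with $\bar z\le z_0+\varphi(\bar x)\xi$. Since $\varphi(\bar x)+c\,d(\bar x,x_0)\le0$, we get (4.2).

Suppose that $z\in F(x)$ and $z+c\,d(x,\bar x)\xi\le\bar z$. Then $\varphi(x)\le\varphi(\bar x)-c\,d(x,\bar x)$, which forces $x=\bar x$. The minimality of $\bar z$ now gives $z=\bar z$, proving (4.3).

If $d(\bar x,x_0)>\lambda$, then $\bar x\ne x_0$, and $\bar z+\varepsilon\xi\le z_0$ by (4.2). This is impossible when $(x_0,z_0)$ is an approximate $\varepsilon\xi$-minimizer.

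It remains to check the three cases. In case (a), the set $F(x)-\Theta$ is a section of a closed set. For the other two, the domination property gives $F(x)-\Theta=\operatorname{Min}F(x)-\Theta$. In case (b), this is the sum of a compact set and a closed set, so it is closed.

In case (c), the space $Z$ is Hausdorff because $\{0\}=\Theta\cap(-\Theta)$ is closed, and so its topology comes from a norm. Let $y_k\to y$, where $m_k\le a_k\le y_k$ with $a_k\in\operatorname{Min}F(x)$ and $m_k\in M$. If $\|a_k\|\to\infty$ along a subsequence, then a cluster point $a$ of the corresponding vectors $a_k/\|a_k\|$ satisfies $\|a\|=1$ and $0\le a\le0$, which is impossible. So $\{a_k\}$ is bounded and has a cluster point $a\in\operatorname{Min}F(x)$. Since $a\le y$, we conclude that $y\in F(x)-\Theta$. △

**Remark 4.2 (relation to earlier scalarization arguments).** We claim no novelty for the method of this proof. The function $\varphi$ is the infimum over $F(x)-z_0$ of the Gerstewitz functional [7], whose use in vector Ekeland principles goes back to Tammer [18]. Qiu [17, Corollary 3.6] uses the same function within a pre-order principle to improve a theorem of Ha [8], under a directional form of (4.1). Recent reductions to the scalar principle appear in [3, Theorem 3.1] and [9, Theorem 4.9].

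The proof in [1] infers that a decreasing sequence of nonempty closed subsets of $\operatorname{Min}F(\bar x)$ has a common point. Closedness alone does not justify this, and the next example shows that the statement itself can fail.

**Example 4.3 (closed minimum sets do not suffice).** *There are a compact metric space $X$, an ordered Banach space $Z$ isomorphic to $c_0$, a unit vector $\xi\in-\Theta$, and a level-closed mapping $F\colon X\rightrightarrows Z$ with bounded range such that $F(x)=\operatorname{Min}F(x)$ is nonempty and closed for every $x$, while no point of $\operatorname{gph}F$ satisfies (4.3) with $\varepsilon=\lambda=1$.*

**Proof.** Let $X$ be the space of binary sequences $x=(x_1,x_2,\ldots)$. For $x\ne y$ put $d(x,y):=2^{-n}$, where $n$ is the first index at which they differ. Let $S$ be the set of nonempty finite binary words. For a word $s$, write $|s|$ for its length and $[s]$ for the closed set of sequences beginning with $s$.

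Take $Z:=\mathbb R\times c_0(S)$ with the coordinatewise order, and put $\xi:=(1,0)$. For $s\in S$, let $\chi_s\in c_0(S)$ equal $1$ on the nonempty prefixes of $s$, including $s$ itself, and $0$ elsewhere. Define

$$z_s:=\big(2^{1-|s|},-\chi_s\big),\qquad s_n(x):=(x_1,\ldots,x_{n-1},1-x_n),\qquad F(x):=\{z_{s_n(x)}\mid n\ge1\}.$$

The vectors $z_s$ form a bounded set and have mutual distances at least one. So $F$ has bounded range and closed values. Moreover, $z_t\le z_s$ exactly when $s$ is a prefix of $t$. For $m>n$, the words $s_m(x)$ and $s_n(x)$ differ in the $n$th letter. Thus distinct elements of $F(x)$ are incomparable, $F(x)=\operatorname{Min}F(x)$, and the domination property holds everywhere.

To check level-closedness, take $z=(r,a)$ with $\mathcal L(z)\ne\emptyset$. Then $r>0$, all coordinates of $a$ are at least $-1$, and the words at which $a$ is negative are prefixes of a single word. Let $p$ be the longest of them, or the empty word if there are none. Then

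$$z_s\le z\iff p\text{ is a prefix of }s\ \text{ and }\ 2^{1-|s|}\le r.$$

If $x\in[p]$, this condition holds for $s=s_n(x)$ with $n$ large. If $x\notin[p]$, it can hold for $s=s_n(x)$ only when $s_n(x)=p$. Hence $\mathcal L(z)$ is either $[p]$ or $[p]\cup[p']$, where $p'$ is $p$ with its last letter changed. In both cases it is closed.

Finally, take any $(\bar x,z_s)\in\operatorname{gph}F$, with $s=s_n(\bar x)$. Pick $x\in[s]$ and put $t:=s_{n+1}(x)$. Then $z_t\in F(x)$, $d(x,\bar x)=2^{-n}$, and $s$ is a prefix of $t$. Therefore

$$z_t+d(x,\bar x)\xi-z_s=(0,\chi_s-\chi_t)\le0,$$

so (4.3) fails at $(\bar x,z_s)$. △

By Theorem 4.1(a), this mapping is not epiclosed. The example thus does not affect [1, Theorem 3.5], which holds as stated by Theorem 3.2.
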